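# The Optimal Failure Probability of Privacy-Preserving Collaborative Learning for Multiarmed Bandits

Claude

*Autonomous unpublished manuscript*

***Abstract*—This article determines how reliably $N$ asynchronous agents, each with $S$ memory states, can settle on the best of $K$ arms when every message satisfies $\varepsilon$-local differential privacy. Chen *et al.* stated a failure probability of at most $(1-\mu/2)^{N/(2K)}$, where $\mu$ is a lower bound on the quality gap. We prove that, for every $S\ge 2K$, the optimal failure probability is $\Theta(Ne^{-d\varepsilon N})$ with $d=\lfloor S/K\rfloor+\lceil S/K\rceil-2$. The exponent is independent of the gap. We also show that the earlier algorithm does not meet its stated guarantee. No optimal algorithm can make its decisions irrevocable in subexponential time. A second algorithm does so in $O(\log N)$ time. For $\varepsilon\le1$ and $S\ge3K$, its exponent $\Theta(\varepsilon^2S/K)$ is within a constant factor of the best possible in subexponential time.**

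***Index Terms*—Collaborative learning, error exponent, finite memory, local differential privacy (LDP), multiarmed bandits (MAB).**

## I. Introduction

Devices in an Internet-of-Things (IoT) network often have to choose among options of unknown quality, such as channels or servers. A single device with finite memory cannot learn the best option with certainty [2], but a large group can succeed with high probability by sharing preferences [3]. When preferences are sensitive, the messages must be randomized. Every possible message then keeps occurring, even after all devices agree, so lasting agreement becomes difficult.

Chen *et al.* [1] posed this problem for $N$ agents with Poisson clocks, $K$ Bernoulli arms, and $\varepsilon$-LDP messages. Let $E^N$ be the event that all agents eventually prefer the best arm forever. Their main theorem states that their algorithm, PPCL, satisfies
$$\mathbb P(E^N)\ge 1-(1-\mu/2)^{N/(2K)}\tag{1}$$
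when the quality gap is at least $\mu$. The exponent of this bound, meaning its rate of decay in $N$, is at most $\mu/(2K)$. Moreover, the proof treats unanimity as absorbing, which it is not. Proposition 1 below shows that PPCL has $\mathbb P(E^N)=0$ whenever a suboptimal arm has positive quality.

We replace (1) by a guarantee that is optimal up to a constant factor. For agents with $S$ memory states, put
$$d=\lfloor S/K\rfloor+\lceil S/K\rceil-2.\tag{2}$$

1. For $S\ge2K$, we give an algorithm with $\lceil\log_2 8K\rceil$-bit messages and
$$\mathbb P(E^N)\ge1-KNe^{-d\varepsilon(N-N_0)}$$
(Theorem 1). The gap enters only through $N_0$, which is $O\big(\frac K\varepsilon\log\frac K{\mu\varepsilon}\big)$ for $\varepsilon\le1$.
2. Every algorithm fails with probability $\Omega(Ne^{-d\varepsilon N})$ on some instance, whatever its message length (Theorem 2).
3. For $S\ge 3K$, a second algorithm makes all decisions irrevocable in $O(\log N)$ time (Theorem 3). For $\varepsilon\le1$ its exponent is $\Theta(\varepsilon^2S/K)$, and this order cannot be improved in subexponential time (Theorem 4).

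Thus one bit beyond the stored preference gives exponent $2\varepsilon$, for every $K$ and every gap. The $K+\log_2K$ bits allotted in [1] give $2(2^K-1)\varepsilon$. The number of agents required grows logarithmically in $1/\mu$, whereas (1) requires linear growth. If $d\varepsilon$ is smaller than the exponent of (1), then no algorithm satisfies (1) for large $N$.

The main difficulty is that an optimal decision needs the support of nearly all other agents, while mutual reinforcement can entrench a wrong arm. We resolve this by ordering the agents. Evidence is amplified from low indices to high ones, and irrevocable decisions travel in the opposite direction.

Organization: Section II reviews earlier work, and Section III fixes the model. The algorithms appear in Section IV and their analysis in Section V. Section VI evaluates the bounds, and Section VII concludes.

## II. Related Work

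Cover and Hellman [2] established the limits of a single finite-memory bandit player. Celis *et al.* [4] analyzed learning by imitation in groups. Su *et al.* [3] proved that bounded-memory agents with Poisson clocks learn the best arm, with an exponent that is $O(1/K)$ and vanishes with the gap. Extensions to graphs appear in [5] and [6]. These works do not consider privacy.

The closest work is [1]. Tao *et al.* [7] studied a related private dynamics on general networks and bounded its average regret over a finite horizon. Private best-arm identification without a memory limit is treated in [8] and [9]. Agreement through noisy messages is studied in [10] and [11], where the correct opinion is determined by the initial inputs. We know of no earlier valid guarantee for $E^N$ in the model of [1], and of no lower bound in that model.

Several of our tools are borrowed. Hellman and Cover [12] introduced counters that move only on extreme observations, the use of very small transition probabilities, and the cut argument behind (9) below. Finite-memory tests of several hypotheses were studied in [13] and [14], and a memory with one branch per hypothesis is a familiar design in that area. See [15] for a survey and [16] for a recent adversarial version. Lemma 2 uses the occupation-measure approach to averaging [17]. Our replies use randomized response [18]. The fast algorithm combines the popularity estimates of [1] with a consecutive-confirmation counter like that of Snowflake [19].

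Our contributions are the ordered construction, the matching lower bound for a population of private agents, and the bounds under a time limit.

## III. Problem Definitions and Model

There are $K\ge2$ arms, and a pull of arm $k$ returns an independent Bernoulli$(\varphi_k)$ reward. The best quality exceeds all others by at least $\mu\in(0,1)$. When analyzing our algorithms, we call the best arm 1.

There are $N\ge2$ agents with independent Poisson clocks of rate $\lambda$. As in [1], agents have indices, each pair has its own channel, and an agent changes state only when its clock ticks. Agent $i$ has at most $S$ states and a fixed initial state. Each state determines a preferred arm $C_i$.

At a tick, agent $i$ sends a content-free request to every other agent. Agent $j$, in state $x_j$, replies with a fresh sample from a distribution $Q_j(\cdot\mid x_j)$ on a finite alphabet. Agent $i$ then pulls at most one arm and updates its state.

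These choices follow time-invariant randomized rules that use only the current state and the observations of this tick. The rules may depend on $i,N,K,S,\varepsilon$, and $\mu$. As in [1], only memory kept between ticks is counted.

*Definition 1 (LDP):* The replies are $\varepsilon$-LDP if $Q_j(v\mid s)\le e^\varepsilon Q_j(v\mid s')$ for all agents $j$, replies $v$, and states $s,s'$.

We call an algorithm of this form an *$(S,\varepsilon)$-algorithm*. The event $E^N$ is that, from some time on, every agent prefers the best arm. Table I lists further notation.

**TABLE I. Frequently Used Notation**

| Notation | Meaning |
|---|---|
| $m$ | $S-K$ |
| $L$ | $\lfloor m/K\rfloor$ |
| $b$ | $0$ if $K$ divides $S$, and $1$ otherwise |
| $d$ | $2L+b$, which equals (2) |
| $F_k$ | Current fraction of agents preferring arm $k$ |
| $P_N^*$ | Infimum over $(S,\varepsilon)$-algorithms of the worst-case value of $1-\mathbb P(E^N)$ |

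## IV. Collaborative Learning

Both algorithms have one *committed* state $(k,*)$ for each arm $k$. An agent in that state never leaves it, and it prefers and pulls only arm $k$. It continues to send requests and replies.

### A. Ordered Commitment

Let $S\ge2K$. The set $\mathcal W$ of *working* states consists of the pairs $(k,l)$ with $1\le k\le K$ and $1\le l\le L$, together with a *hub* $o$ if $b=1$. There are $S'=KL+b+K\le S$ states in total.

The states of the *branch* $A_k=\{(k,1),\dots,(k,L),(k,*)\}$ prefer arm $k$. The hub prefers an arbitrary fixed arm. Agents start in arbitrary working states. The algorithm uses a small parameter $\delta\in(0,1)$ and the constant $\sigma=e^{-\varepsilon N}/(4N)$.

**Algorithm 1 (one tick of an uncommitted agent $i$).**

1) *Collection:* Each other agent chooses uniformly among $4K$ labeled questions, four for each arm $k$:

- $\mathsf{In}_k$: is my state in $A_k$?
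- $\mathsf{Out}_k$: is my state outside $A_k$?
- $\mathsf{Done}_k$: am I committed to $k$?
- $\mathsf{Other}_k$: am I committed to an arm other than $k$?

It sends the question and a yes/no answer, which is truthful with probability $e^\varepsilon/(1+e^\varepsilon)$. It *confirms* a question if it sends that question with the answer yes.

2) *Testing:* The test $\mathsf{For}_k$ passes if every $j<i$ confirms $\mathsf{In}_k$ and every $j>i$ confirms $\mathsf{Done}_k$. The test $\mathsf{Against}_k$ passes if every $j<i$ confirms $\mathsf{Out}_k$ and every $j>i$ confirms $\mathsf{Other}_k$.

3) *Update:* Agent $i$ picks one of the $S'$ states uniformly. If the move to that state is listed below and its test passes, the agent makes the move with the listed probability. Otherwise it stays. For an Enter move, it first pulls arm $k$ and obtains the reward $\theta$.

| Move | Transition | Test | Probability |
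|---|---|---|---|
| Climb | $(k,l)\to(k,l+1)$, $l<L$ | $\mathsf{For}_k$ | $\delta^i$ |
| Descend | $(k,l)\to(k,l-1)$, $l>1$ | $\mathsf{Against}_k$ | $\delta^i$ |
| Enter ($b=0$) | $(k',1)\to(k,1)$, $k'\ne k$ | $\mathsf{For}_k$ | $\delta^i(1+\theta)/2$ |
| Enter ($b=1$) | $o\to(k,1)$ | $\mathsf{For}_k$ | $\delta^i(1+\theta)/2$ |
| Leave ($b=1$) | $(k,1)\to o$ | $\mathsf{Against}_k$ | $\delta^i\sigma$ |
| Commit | $(k,L)\to(k,*)$ | $\mathsf{For}_k$ | $\delta^{2N+1-i}$ |

For small $\delta$, agents with lower indices move faster, while agents with higher indices tend to commit sooner.

### B. Fast Commitment

Let $S\ge3K$, and set
$$M=\Big\lfloor\frac{S-K}{2K}\Big\rfloor,\qquad \xi=\tanh\frac\varepsilon6,\qquad \kappa=\frac{M\xi^2}{50},$$
$$t_0=\ln\frac8\mu,\qquad H=\Big\lceil\frac{64K\kappa}{\mu^2}\Big\rceil,\qquad \eta=\frac{e^{-50\kappa}}{300(H+2)t_0}.$$

Agent $i$ is assigned the arm $k_i=((i-1)\bmod K)+1$. While uncommitted, it stores its preference $C_i$, a reward bit $R_i$, and a counter $l_i\in\{0,\dots,M-1\}$. Their initial values are $k_i$, $0$, and $0$. A committed agent has $R_i=0$. This takes $2KM+K\le S$ states.

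**Algorithm 2 (one tick of an uncommitted agent $i$).**

1) *Collection:* Every agent $j$, including $i$, forms the $K$-bit indicator vector of $C_j$ and appends $R_j$. It flips each bit independently with probability $(1-\xi)/2$ and reports the result.

2) *Estimation:* Agent $i$ replaces each reported bit $v$ by the unbiased estimate $\frac12+(v-\frac12)/\xi$. It averages coordinate $k$ over all agents to get $\widehat F_k$. It averages the last coordinate over the agents assigned to arm $k$ to get $\widehat R_k$.

3) *Update:* Agent $i$ tosses a coin with heads probability $\eta$ and applies the first rule that fits. Ties are broken arbitrarily.

- If $\widehat F_{C_i}\ge0.8$, increase $l_i$ by one.
- If $\max_k\widehat F_k\ge0.6$, set $l_i=0$ and adopt $\arg\max_k\widehat F_k$.
- Otherwise set $l_i=0$ and, on heads, adopt $\arg\max_k\widehat R_k$.

If $l_i$ has reached $M$, the agent commits to $C_i$. Otherwise it pulls $k_i$ and stores the reward in $R_i$.

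## V. Theoretical Analysis

We first prove learnability for Algorithm 1 and then its optimality. After that we treat convergence time and privacy.

### A. Learnability

We begin with the reason that a new algorithm is needed.

*Proposition 1:* If a suboptimal arm, say arm 2, has $\varphi_2>0$, then PPCL satisfies $\mathbb P(E^N)=0$ for every $N$ and every finite $\varepsilon$.

*Proof:* A PPCL reply is the indicator vector of the preference, with each bit flipped independently with probability $1/(e^{\varepsilon/2}+1)$. At any tick, all $N$ replies equal the indicator of arm 2 with probability at least $(e^{\varepsilon/2}+1)^{-KN}$. The popularity estimate in [1, eqs. (7)–(8)] is then that indicator. An agent preferring arm 1 finds its estimated popularity below the threshold, pulls arm 2, and adopts it with probability $\varphi_2$. Hence every tick breaks unanimity on arm 1 with a fixed positive probability. Almost surely, unanimity does not last forever. ∎

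We now analyze Algorithm 1. For $p=N,\dots,1$, the system is in *phase $p$* when agents $1,\dots,p$ are uncommitted and all others are committed to arm 1. The phase ends at the next commitment. It *succeeds* if that commitment is by agent $p$ to arm 1. If all $N$ phases succeed, then $E^N$ occurs.

Fix $p$. For $x\in\mathcal W^p$ and $i\le p$, define
$$u_{i,k}(x)=\exp\big(\varepsilon(N-p)\mathbf 1_{\{k=1\}}+\varepsilon\,|\{j<i:x_j\in A_k\}|\big),$$
$$w_{i,k}(x)=\exp\big(\varepsilon(N-p)\mathbf 1_{\{k\ne1\}}+\varepsilon\,|\{j<i:x_j\notin A_k\}|\big).$$
The tests $\mathsf{For}_k$ and $\mathsf{Against}_k$ pass with probabilities $c_0u_{i,k}$ and $c_0w_{i,k}$, where $c_0=[4K(1+e^\varepsilon)]^{1-N}$.

Put $c=\lambda c_0/S'$ and $\psi_k=(1+\varphi_k)/2$. The moves of agent $i$ within $\mathcal W$ have generator $c\delta^iG_i$, where the Climb, Descend, Enter, and Leave rates of $G_i$ are, respectively,
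$$u_{i,k},\qquad w_{i,k},\qquad \psi_ku_{i,k},\qquad \sigma w_{i,k}.$$
From $(k,L)$, the agent commits at rate $c\delta^{2N+1-i}u_{i,k}$.

Define distributions $\pi_1,\dots,\pi_p$ on $\mathcal W$ recursively. Let $\overline G_i$ be $G_i$ with its rates averaged over $(x_1,\dots,x_{i-1})\sim\pi_1\otimes\dots\otimes\pi_{i-1}$. This generator is irreducible, and $\pi_i$ is its stationary distribution.

Write $a=e^\varepsilon-1$ and $f_{j,k}=\sum_l\pi_j(k,l)$. The averages of $u_{i,k}$ and $w_{i,k}$ are
$$U_{i,k}=e^{\varepsilon(N-p)\mathbf 1_{\{k=1\}}}\prod_{j<i}(1+af_{j,k}),\qquad W_{i,k}=e^{\varepsilon(N-p)\mathbf 1_{\{k\ne1\}}}\prod_{j<i}\big(1+a(1-f_{j,k})\big).\tag{3}$$
Detailed balance gives, with a common normalizing constant,
$$\pi_i(k,l)\propto\psi_kU_{i,k}^{\,l}W_{i,k}^{\,1-l-b},\qquad \pi_i(o)\propto\sigma\quad(\text{if }b=1).\tag{4}$$
Since $\psi_k\ge\frac12$, $U_{i,k}\ge1$, and $W_{i,k}\le e^{\varepsilon(N-1)}$, the hub has mass at most
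$$2\sigma e^{\varepsilon(N-1)}=e^{-\varepsilon}/(2N).\tag{5}$$

The next lemma shows that amplifying the gap uses up only a bounded number of agents. Set
$$\gamma=\frac{1-e^{-\varepsilon}}{2K},\qquad N_0=4+\left\lceil\frac{\ln\big(4Ke^\varepsilon/(\mu\gamma)\big)}{\ln(1+\gamma)}\right\rceil.\tag{6}$$

*Lemma 1:* In every phase $p$ and for every $k\ne1$, both $U_{p,k}/U_{p,1}$ and $W_{p,1}/W_{p,k}$ are at most $e^{-\varepsilon(N-N_0)}$.

*Proof:* For $k\ne1$, let $r_{i,k}=\psi_1U_{i,1}/(\psi_kU_{i,k})$. Suppose that $f_{j,1}\ge f_{j,k}$ for all $j<i$. Then (3) gives $U_{i,1}\ge U_{i,k}$ and $W_{i,1}\le W_{i,k}$, so (4) gives
$$f_{i,1}\ge r_{i,k}f_{i,k}\ge f_{i,k}.$$
By induction this holds for all $i\le p$. Together with (5), it implies $f_{i,1}\ge1/(2K)$. Therefore, for $i<p$,
$$\frac{r_{i+1,k}}{r_{i,k}}=1+\frac{a(f_{i,1}-f_{i,k})}{1+af_{i,k}}\ge1+\gamma\Big(1-\frac1{r_{i,k}}\Big).$$
Equivalently, $r_{i+1,k}-1\ge(1+\gamma)(r_{i,k}-1)$. Since $r_{1,k}\ge\psi_1/\psi_k\ge1+\mu/2$, we obtain
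$$f_{i,k}\le\frac1{r_{i,k}}\le\frac2\mu(1+\gamma)^{1-i}.$$

Let $g_j=1-f_{j,1}$ and $n_0=N_0-3$. By (5) and (6),
$$\sum_{n_0<j<p}g_j\le\frac{e^{-\varepsilon}}2+\frac{2K}{\mu\gamma}(1+\gamma)^{1-n_0}\le e^{-\varepsilon}.\tag{7}$$

By (3), each ratio in the lemma is $e^{-\varepsilon(N-p)}$ times a product over $j<p$. The $j$th factor is at most 1. Because $f_{j,k}\le g_j$, it is also at most
$$\frac{1+ag_j}{1+a(1-g_j)}\le e^{ag_j-\varepsilon(1-g_j)}\le e^{-\varepsilon+2\varepsilon e^\varepsilon g_j}.$$
Here we used $1+az\ge e^{\varepsilon z}$ for $z\in[0,1]$, and $a\le\varepsilon e^\varepsilon$.

Apply the first bound for $j\le n_0$ and the second for the remaining indices, which number at least $p-1-n_0$. By (7), each ratio is at most
$$\exp\big(-\varepsilon(N-p)-\varepsilon(p-1-n_0)+2\varepsilon\big)=e^{-\varepsilon(N-N_0)}.\qquad∎$$

We next connect the averaged chains to the actual process.

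*Lemma 2:* As $\delta\to0$, the probability that phase $p$ succeeds tends to
$$q_p=\frac{\pi_p(1,L)U_{p,1}}{\sum_k\pi_p(k,L)U_{p,k}},$$
uniformly over the starting configuration and $\varphi\in[0,1]^K$.

*Proof:* A commitment is reachable from every configuration, so the phase has finite expected duration $D$. Each tick causes a commitment with probability at most $\delta^{N+1}$, so $D\ge1/(N\lambda\delta^{N+1})$.

Let $D\nu(x)$ be the expected time spent at $x\in\mathcal W^p$ during the phase. Then $\nu$ is a probability distribution, and we write $\nu(\chi)$ for the mean of a function $\chi$ on $\mathcal W^p$. By Dynkin's formula, the expected change in $\chi$ from the start of the phase to just before its end is $cD\sum_i\delta^i\nu(G_i\chi)$. This change is bounded, so
$$\sum_{i=1}^p\delta^i\nu(G_i\chi)=O(\delta^{N+1}).\tag{8}$$

Take any sequence of parameters and starting configurations with $\delta\to0$. Pass to a subsequence along which $\varphi$ converges and $\nu\to\nu^*$. The quantities $G_i$, $\pi_i$, and $q_p$ are continuous in $\varphi$, and we evaluate them at the limit.

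If $\chi$ depends only on $x_i,\dots,x_p$, then $G_j\chi=0$ for $j<i$. Dividing (8) by $\delta^i$ gives $\nu^*(G_i\chi)=0$ for every such $\chi$.

Let $\nu_i^*$ be the marginal of $(x_i,\dots,x_p)$. Suppose that
$$\nu^*=\pi_1\otimes\dots\otimes\pi_{i-1}\otimes\nu_i^*,$$
which is trivial for $i=1$. The rates of $G_i$ do not involve $x_{i+1},\dots,x_p$. Taking $\chi$ to be the indicator of a point therefore shows that $\nu_i^*(\cdot,z)$ is invariant for $\overline G_i$, for each value $z$ of those coordinates. By irreducibility it is a multiple of $\pi_i$, so $\nu_i^*=\pi_i\otimes\nu_{i+1}^*$. Induction gives $\nu^*=\pi_1\otimes\dots\otimes\pi_p$.

The phase ends with agent $i$ committing to arm $k$ with probability
$$cD\,\delta^{2N+1-i}\,\nu\big(u_{i,k}\mathbf 1_{\{x_i=(k,L)\}}\big).$$
The last factor tends to $\pi_i(k,L)U_{i,k}>0$. These probabilities sum to one, and those with $i<p$ are $O(\delta)$ times those with $i=p$. Hence the success probability tends to $q_p$ along the subsequence. The original sequence was arbitrary, so the convergence is uniform. ∎

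The two lemmas give the main guarantee.

*Theorem 1:* Let $S\ge2K$ and $\varepsilon>0$. There is a $\delta_0>0$, depending only on $N,K,S,\varepsilon$, such that Algorithm 1 with $0<\delta\le\delta_0$ satisfies
$$\mathbb P(E^N)\ge1-KNe^{-d\varepsilon(N-N_0)}$$
on every instance with gap at least $\mu$, where $N_0$ is given by (6). In particular, the algorithm need not know $\mu$.

*Proof:* By (4), Lemma 1, and $\psi_k\le\psi_1$,
$$1-q_p\le\sum_{k\ne1}\Big(\frac{U_{p,k}}{U_{p,1}}\Big)^{L+1}\Big(\frac{W_{p,1}}{W_{p,k}}\Big)^{L-1+b}\le(K-1)e^{-d\varepsilon(N-N_0)}.$$
Using Lemma 2, choose $\delta_0$ so that each phase $p$ succeeds with probability at least $q_p-e^{-d\varepsilon N}$. The transition rules are symmetric in the arms, so the same choice works whichever arm is best. Each phase, once reached, then fails with probability at most $Ke^{-d\varepsilon(N-N_0)}$. Summing over the $N$ phases proves the theorem. ∎

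### B. Optimality

Consider any $(S,\varepsilon)$-algorithm with $S\ge K$. In *instance $h$*, arm $h$ has quality $(1+\mu)/2$ and all other arms have quality $(1-\mu)/2$. Put
$$\rho=\frac{1+\mu}{1-\mu},\qquad\Gamma=\rho\,e^{\varepsilon(N-1)}.$$

Fix an agent. Let $P^{h,y}$ be its transition matrix for one tick in instance $h$, when the other agents are in states $y$. It observes $N-1$ private replies and at most one reward. Hence $P^{h,y}\le\Gamma P^{h',y'}$ entrywise for all $h,y,h',y'$. In particular, all these matrices have the same transition graph.

Call a state *final for $k$* if every state reachable from it, including itself, prefers $k$. Let $\mathcal F_k$ be the set of these states. Let $\mathcal F_0$ be the set of states that cannot reach any final state, and let $\mathcal T$ contain the rest. The sets $\mathcal F_0,\dots,\mathcal F_K$ are disjoint and closed, and the states of $\mathcal T$ are transient.

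From any state outside $\mathcal F_h$, the agent reaches a preference other than $h$ within $S$ of its ticks with probability bounded away from zero, whatever the others do. So in instance $h$, the event $E^N$ almost surely requires the agent to enter $\mathcal F_h$. If some $\mathcal F_h$ with $h\ge1$ is empty, the algorithm fails with probability one on that instance. We may therefore assume that $|\mathcal T|\le S-K=m$.

*Lemma 3:* Let a finite set be partitioned into sets $\mathcal F_0,\dots,\mathcal F_K$ and $\mathcal T$, with $|\mathcal T|\le m$. Let $P_1,\dots,P_K$ be transition matrices for which each $\mathcal F_k$ is closed and $\mathcal T$ is transient. Assume that $P_h\le\Gamma P_{h'}$ for all $h,h'$. Let $\beta_h$ be the probability that $P_h$, started at a common state $s_0$, never enters $\mathcal F_h$. Then
$$\beta:=\sum_{h=1}^K\beta_h\ge\frac1{1+\Gamma^d}.$$

*Proof:* If $s_0\notin\mathcal T$, then $\beta\ge K-1$. Otherwise, discard the states not reachable from $s_0$. For $s\in\mathcal T$, let $\nu_h(s)\in(0,\infty)$ be the expected number of visits to $s$ under $P_h$, and set
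$$z_h(s)=\frac{\nu_h(s)}{\sum_{h'\ne h}\nu_{h'}(s)}.$$
Note that $z_h(s)z_{h'}(s)\le1$ for $h\ne h'$.

Redirect every transition leaving $\mathcal T$ to $s_0$. This gives irreducible matrices $\widehat P_h$ on $\mathcal T$ with invariant measures $\nu_h$, and $\widehat P_h\le\Gamma\widehat P_{h'}$. For a partition of $\mathcal T$ into nonempty sets $A$ and $B$, define
$$J_h(A,B)=\sum_{s\in A}\nu_h(s)\widehat P_h(s,B),\qquad\overline J_h=\sum_{h'\ne h}J_{h'}.$$
Invariance and irreducibility give $J_h(A,B)=J_h(B,A)>0$ for every $h$. Also,
$$J_h(A,B)\ge\Gamma^{-1}\big(\min_Az_h\big)\overline J_h(A,B),\qquad J_h(B,A)\le\Gamma\big(\max_Bz_h\big)\overline J_h(B,A).$$
It follows that
$$\min_Az_h\le\Gamma^2\max_Bz_h.\tag{9}$$

Next, for $h'\ne h$, the chain $P_{h'}$ enters $\mathcal F_h$ with probability at most $\beta_{h'}$. Therefore
$$1-\beta\le1-\beta_h=\sum_{s\in\mathcal T}\nu_h(s)P_h(s,\mathcal F_h)\le\Gamma\beta\max_{\mathcal T}z_h.$$
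Suppose that $\beta<1/(1+\Gamma^d)$. Then $\max z_h>\Gamma^{d-1}$ for every $h$. By (9), the $j$th largest value of $z_h$ exceeds $\Gamma^{d+1-2j}$ for each $j\le|\mathcal T|$.

*Case 1 ($d=2L+1$):* The $K$ sets $\{z_h>1\}$ are disjoint, and each has at least $\min(L+1,|\mathcal T|)$ elements. None can be all of $\mathcal T$, since the others are nonempty. Hence $K(L+1)\le m$, contrary to the definition of $L$.

*Case 2 ($d=2L$):* Here $m=KL$, and $L\ge1$ because $s_0\in\mathcal T$. In the same way, the sets $\{z_h>\Gamma\}$ are disjoint and have at least $L$ elements each. They therefore partition $\mathcal T$. Then $z_1>\Gamma$ on the first set and $z_1<1/\Gamma$ on all the others, contrary to (9). ∎

Lemma 3 concerns one agent. The next proof shows that the agents cannot gain by correlating their failures.

*Theorem 2:* For every $(S,\varepsilon)$-algorithm with $S\ge K$, some instance with gap $\mu$ has
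$$\mathbb P(E^N)\le\exp\Big(-\frac{N}{K(1+\Gamma^d)}\Big).$$

*Proof:* Fix an agent $i$ and an instance $h$. Imagine a controller that chooses the other agents' states as a function $y(s)$ of the state $s$ of agent $i$. This produces a matrix $P_h(s,\cdot)=P^{h,y(s)}(s,\cdot)$. Let $v_{i,h}(s)$ be its probability of reaching $\mathcal F_h$ from $s$. Among the finitely many controllers, choose one that maximizes $\sum_sv_{i,h}(s)$. Then
$$P^{h,y}v_{i,h}\le v_{i,h}\quad\text{for every }y.\tag{10}$$
Indeed, if (10) failed at some state, changing the controller there would give a matrix $P'$ with $P'v_{i,h}\ge v_{i,h}$, strictly at that state. Its hitting probabilities are $\lim_n(P')^nv_{i,h}\ge P'v_{i,h}$, which contradicts maximality.

The chosen matrices $P_1,\dots,P_K$ satisfy the hypotheses of Lemma 3. Writing $s_i$ for the initial state of agent $i$, we get
$$\sum_h\big(1-v_{i,h}(s_i)\big)\ge\frac1{1+\Gamma^d}.$$

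Now run the actual algorithm on instance $h$. Only one agent moves at each tick, so by (10) the product $\prod_iv_{i,h}(x_i)$ is a nonnegative supermartingale. On $E^N$, it almost surely equals one from some time on. Fatou's lemma gives $\mathbb P_h(E^N)\le\prod_iv_{i,h}(s_i)$. Using $v\le e^{-(1-v)}$, we obtain
$$\prod_{h=1}^K\mathbb P_h(E^N)\le\exp\Big(-\frac N{1+\Gamma^d}\Big).$$
The smallest factor satisfies the stated bound. ∎

Theorems 1 and 2 together determine the optimum.

*Corollary 1:* For fixed $K\ge2$, $S\ge2K$, $\varepsilon>0$, and $\mu\in(0,1)$,
$$P_N^*=\Theta\big(Ne^{-d\varepsilon N}\big)\qquad(N\to\infty),$$
where the implied constants depend on $K,S,\varepsilon,\mu$.

*Remark 1:* The logarithmic dependence of the number of agents on $1/\mu$ is also necessary. Apply Lemma 3 to the chain of whole configurations, which has at most $S^N$ states and likelihood ratio at most $\rho$. The $K$ failure probabilities sum to at least $1/(1+\rho^{S^N})$. If all of them are below $1/(4K)$, then $S^N\ln\rho>\ln3$. Hence $N\ge\log_S(1/\mu)-O(1)$.

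### C. Convergence Time

In this subsection $K,S,\varepsilon,\mu$ are fixed, implied constants may depend on them, and $N$ is sufficiently large. We rescale time so that $\lambda=1$, and put $T=N^2$.

We first analyze Algorithm 2. For the analysis, let committed agents also compute the estimates and toss the coin. Attach to every tick of agent $j$ an independent Bernoulli$(\varphi_{k_j})$ variable, which is its reward if it is uncommitted and pulls $k_j$. Let $R_j^*$ be the latest such variable, initially 0. The processes $R_j^*$ are independent, and $R_j=R_j^*$ for all $j$ until the first commitment.

We use three terms.

- A time is *skewed* if, for some $k$, the average of $R_j^*$ over the agents assigned to $k$ differs from $\varphi_k$ by at least $\mu/4$ just before that time.
- A tick is *accurate* if, for every $k$, we have $|\widehat F_k-F_k|<0.05$ and $\widehat R_k$ differs by less than $\mu/4$ from the average of the stored bits that it estimates.
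- A tick is *bad* if it is inaccurate, or if it occurs at a skewed time and its coin shows heads.

By Hoeffding's inequality, a tick is inaccurate with conditional probability $e^{-\Omega(N)}$, given the past.

*Lemma 4:* With probability at least $1-2e^{-\kappa N}$, at most $N/50$ ticks in $[0,T]$ are bad.

*Proof:* Given the bits $R_j^*$ at time $t$, their values at time $t+t_0$ are independent, with means within $e^{-t_0}=\mu/8$ of $\varphi_{k_j}$. So $t+t_0$ is skewed with conditional probability at most
$$\zeta=2K\exp\big(-\lfloor N/K\rfloor\mu^2/32\big).$$

For $u\in[0,t_0)$, let $B_u$ count the skewed times among $u+t_0,u+2t_0,\dots$ that lie in $[0,T]$. There are at most $T$ such points, so the Markov property gives $\mathbb P(B_u\ge H)\le(T\zeta)^H$. The total length $B$ of skewed time in $[0,T]$ satisfies
$$B\le t_0+\int_0^{t_0}B_u\,du\le(H+1)t_0+T\int_0^{t_0}\mathbf 1_{\{B_u\ge H\}}\,du.$$
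The choice of $H$ gives $\zeta^H=O(e^{-2\kappa N})$. By Markov's inequality,
$$\mathbb P\big(B>(H+2)t_0\big)\le T(T\zeta)^H\le e^{-\kappa N}.$$

Let $Z_t$ count the bad ticks up to time $t$, and let $I_t$ be the integral of their conditional intensity. If $B\le(H+2)t_0$, then
$$I_T\le NTe^{-\Omega(N)}+\eta NB\le\Lambda:=Ne^{-50\kappa}/150.$$
For $s>0$, the process $\exp(sZ_t-(e^s-1)I_t)$ is a nonnegative supermartingale. Taking $z=N/50$ and $e^s=z/\Lambda$ gives
$$\mathbb P(Z_T\ge z,\ I_T\le\Lambda)\le(e\Lambda/z)^z\le e^{-\kappa N}.$$
Adding the two bounds proves the lemma. ∎

*Theorem 3:* Let $S\ge3K$. For all sufficiently large $N$, Algorithm 2 satisfies
$$\mathbb P(E^N)\ge1-2N^3e^{-\kappa N},\qquad\kappa=\frac1{50}\Big\lfloor\frac{S-K}{2K}\Big\rfloor\tanh^2\frac\varepsilon6,$$
on every instance with gap at least $\mu$. With probability at least $1-1/N$, all agents commit to the best arm within time $O(\log N)$.

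*Proof:* For $\ln N\le\tau\le T/2$, consider the following events.

- (a) At most $N/50$ ticks in $[0,T]$ are bad.
- (b) No agent has $M$ consecutive ticks, beginning in $[0,T]$, at all of which $\widehat F_{C_i}\ge F_{C_i}+0.1$.
- (c) All but at most $N/50$ agents have tossed heads by time $\tau$.
- (d) Every agent has $M+1$ consecutive accurate ticks in $(\tau,2\tau]$.

Lemma 4 handles (a). Each overestimate in (b) has conditional probability at most $e^{-\xi^2N/50}$, by Hoeffding's inequality. The expected number of ticks in $[0,T]$ is $N^3$, so (b) fails with probability at most $N^3e^{-\kappa N}$.

By independence of the clocks and coins, (c) fails with probability at most $(50e^{1-\eta\tau})^{N/50}\le e^{-\kappa N}$. In any unit interval, an agent has exactly $M+1$ ticks, all accurate, with conditional probability at least $c_1=1/(2e(M+1)!)$. So (d) fails with probability at most $Ne^{-c_1\lfloor\tau\rfloor}$.

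Assume that (a)–(d) hold. We show by induction over the ticks in $[0,T]$ that a wrong arm is adopted only at bad ticks.

Suppose this has been true so far. By (a), every wrong arm has always had popularity at most $1/2+1/N+0.02\le0.55$. By (b), an arm to which some agent has committed once had popularity above $0.7$. Hence all commitments so far are to arm 1. If there has been one, then (a) gives $F_1>0.68$ at present.

Consider the next tick, and suppose it is not bad. Then $\widehat F_k<0.6$ for all $k\ne1$, so the second update rule can adopt only arm 1. If some agent has committed, then $\widehat F_1>0.6$ and the third rule is not used. If no agent has committed and the coin shows heads, then the time is not skewed and $R_j=R_j^*$ for all $j$. In that case
$$\widehat R_1>\varphi_1-\mu/2\ge\varphi_k+\mu/2>\widehat R_k\qquad(k\ne1),$$
so the third rule can adopt only arm 1. This completes the induction.

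The same cases show that an agent prefers arm 1 after any heads tick that is not bad. By (a) and (c), we have $F_1\ge0.96$ throughout $[\tau,T]$. Each agent therefore prefers arm 1 after the first of its ticks in (d), and it is committed after the next $M$.

Thus all agents are committed to arm 1 by time $2\tau$, except with probability at most
$$(N^3+3)e^{-\kappa N}+Ne^{-c_1\lfloor\tau\rfloor}.$$
The choices $\tau=T/2$ and $\tau=\lceil3c_1^{-1}\ln N\rceil$ give the two claims. ∎

We now show that deciding quickly must lower the exponent. We use the instances and final states of Section V-B. The statement concerns the time at which a decision becomes irrevocable, which may be later than the time at which the preference becomes correct.

*Theorem 4:* Consider a sequence of $(S,\varepsilon)$-algorithms and times $t_N=e^{o(N)}$. Suppose that, in each instance $h$, agent 1 is in $\mathcal F_h$ at time $t_N$ with probability at least $1/2$. Then the worst-case failure probability is at least
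$$\exp\big(-(L+b)\,\varepsilon\tanh(\varepsilon/2)\,N-o(N)\big).$$

*Proof:* Put $n=\max(1,t_N)$ and $D_\varepsilon=\varepsilon\tanh(\varepsilon/2)$. Call a transition $(s,s')$ of agent 1 *heavy* if $P^{h,y}(s,s')\ge1/(4Sn)$ for some $h,y$. We claim that a heavy transition satisfies
$$P^{h',y'}(s,s')\ge e^{-D_\varepsilon N-o(N)}\quad\text{for all }h',y'.\tag{11}$$

The likelihood ratio $z$ of one reply under $y$ against $y'$ lies in $[e^{-\varepsilon},e^\varepsilon]$ and has mean one under $y'$. Bounding the convex function $z\ln z$ by its chord on this interval gives $\mathbb E_y\ln z=\mathbb E_{y'}[z\ln z]\le D_\varepsilon$.

Set $u=\varepsilon\sqrt{2N\ln(8Sn)}=o(N)$. By Hoeffding's inequality, the log-likelihood ratio of all replies exceeds $D_\varepsilon N+u$ with probability at most $1/(8Sn)$ under $y$. Removing that event and changing measure gives
$$P^{h',y'}(s,s')\ge\frac{e^{-D_\varepsilon N-u}}{8\rho Sn},$$
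which proves (11).

The expected number of nonheavy transitions by time $t_N$ is at most $1/4$. So in instance $h$, the agent reaches $\mathcal F_h$ using only heavy transitions with probability at least $1/4$. Stop its trajectory on entering $\mathcal F_h$ and erase the loops. There are at most $S!$ simple paths from the initial state. Hence there is a simple heavy path $\Pi_h$ to $\mathcal F_h$ such that, with probability at least $1/(4S!)$, the agent visits all its states in instance $h$.

Let $s^{(k)}$ be the last state of $\Pi_k$ that lies on another of these $K$ paths. It exists because the paths share their initial state, which is in $\mathcal T$. The transient states following $s^{(k)}$ belong to $\Pi_k$ alone, so their numbers sum over $k$ to at most $m-1$. For some $k$, the path from $s^{(k)}$ to $\mathcal F_k$ therefore has at most
$$\lfloor(m-1)/K\rfloor+1=\lceil m/K\rceil=L+b$$
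transitions.

Choose $h\ne k$ with $s^{(k)}\in\Pi_h$. In instance $h$, the agent visits $s^{(k)}$ with probability at least $1/(4S!)$. By (11), it then follows $\Pi_k$ into $\mathcal F_k$ with conditional probability at least $e^{-(L+b)D_\varepsilon N-o(N)}$. On that event, $E^N$ fails. ∎

For $S\ge2K$, the exponent in Theorem 4 is strictly smaller than $d\varepsilon$. Hence no algorithm attaining Corollary 1 can commit in subexponential time. For $\varepsilon\le1$ and $S\ge3K$, the exponents in Theorems 3 and 4 are both within absolute constant factors of $\varepsilon^2S/K$.

### D. Privacy Preserving

*Theorem 5:* In both algorithms, every reply is $\varepsilon$-LDP with respect to the sender's entire state.

*Proof:* In Algorithm 1, each reply has probability either $1/(4K(1+e^\varepsilon))$ or $e^\varepsilon$ times that value, whatever the state. In Algorithm 2, two unperturbed vectors differ in at most three positions. Each position contributes a likelihood ratio of at most $(1+\xi)/(1-\xi)=e^{\varepsilon/3}$. ∎

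Requests are sent at every tick and so reveal nothing about the state. As in [1], the guarantee applies to each message. It is not an $\varepsilon$-bound on the whole transcript.

## VI. Numerical Examples

Table II evaluates the failure bounds at $N=400$, $K=4$, and $\varepsilon=3$, a setting used in the experiments of [1]. We take $S=8$, that is, three bits per agent. The entries come from the formulas and are not simulation results.

**TABLE II. Bounds on the Failure Probability**

| $\mu$ | Stated in (1) | $N_0$ | Algorithm 1 (Theorem 1) | Any algorithm, worst case (Theorem 2) |
|---|---|---|---|---|
| $0.3$ | $\approx3\times10^{-4}$ | $86$ | $<10^{-814}$ | $>10^{-1039}$ |
| $10^{-6}$ | $>0.9999$ | $198$ | $<10^{-523}$ | $>10^{-1038}$ |

Shrinking the gap from $0.3$ to $10^{-6}$ makes (1) uninformative, but costs only 112 additional agents in Theorem 1. These figures describe the limit $t\to\infty$, since Algorithm 1 is far too slow for practical use.

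## VII. Conclusion

For agents with at least $2K$ states and $\varepsilon$-LDP messages, the optimal probability of failing to learn the best arm is $\Theta(Ne^{-d\varepsilon N})$. Privacy and memory per arm determine the exponent, and the quality gap affects only the constant factor. If decisions must become irrevocable in subexponential time, the best exponent is $\Theta(\varepsilon^2S/K)$ for $\varepsilon\le1$ and $S\ge3K$, and logarithmic time attains this order.

Two questions remain open. One is the optimum for $K<S<2K$, where we have proved only lower bounds. The other is the exact constant in the exponent under a time limit.
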